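# When a Sharpness Regularizer Flattens: Gauge Slack and an Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewarding an upper bound on curvature can drive the curvature itself to zero. We prove this for the last-layer relative-flatness proxy that has been used to suppress generalization. The mean row of the classifier absorbs the rewarded norm, and the predictor is left with a nonconvex confidence penalty. On every finite dataset, with any number of classes, a sufficiently strong penalty determines the stationary training predictions uniquely. For spanning features, the exact contraction then decays as the *inverse square* of its proxy, and the centered classifier approaches a vanishing multiple of a least-squares fit. With frozen features, capped gradient descent reaches this limit from every initialization with a nonzero mean row. With learned features bounded away from zero, the Fisher–Rao curvature of a convergent run obeys the same upper bound, up to a necessary logarithm, for every architecture. Finally, an explicit task exhibits memorization, chance-level test accuracy, and complete recovery while the exact contraction moves opposite to the proxy.

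## 1 Introduction

A direct way to test whether flatness matters is to train a sharp model and see whether it still generalizes. Han et al. (2025) do this by subtracting an upper bound on relative flatness (Petzka et al., 2021) from the training loss. The bound rises and test accuracy falls. Both recover when the regularizer is removed.

Opazo (2026) showed that this bound depends on the mean row of the classifier, which has no effect on predictions. Equivalent models therefore receive different updates, and the regularizer amplifies the mean row. Those results describe one step of the predictor and the growth of a coordinate that the predictor does not see. They leave the endpoint of training undetermined.

We ask what that endpoint is, and in particular *whether the regularizer makes the model sharper at all*. We find that it can do the reverse. Let $\kappa_{\rm exact}$ be the exact contraction, which is small for flat models, let $B_{\rm raw}$ be its proxy, and let $\alpha$ be the regularization coefficient. For spanning features and large $\alpha B_{\rm raw}$, the endpoint satisfies
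$$
\kappa_{\rm exact}=\frac{\Lambda+o(1)}{(\alpha B_{\rm raw})^2},
$$
where $\Lambda$ is an explicit function of the features and labels. In this regime, raising the bound lowers the quantity that it bounds.

We make three contributions.

- **Endpoints.** Convergent runs end at constrained stationary points of a confidence-penalized loss. We prove uniqueness for a strong penalty without any distributional or separability assumption, and deduce the inverse-square law (Proposition 3 and Corollary 1). Proposition 4 gives an architecture-independent counterpart.

- **Trajectories.** For frozen features we prove global convergence and solve the gauge runaway under gradient flow. With two classes and norm cap $R$, an arbitrarily small function-preserving shift can change the long-run contraction from order $R^2$ to $O(R^{-4})$.

- **Interpretation.** We prove suppression and recovery on a task where the suppressed model is arbitrarily flatter than the recovered one. That experimental pattern alone therefore cannot identify sharpness as its cause.

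## 2 Preliminaries

### 2.1 The proxy as a training objective

Take $K\ge2$ classes and examples $(h_i,y_i)_{i\le n}$ with nonzero features $h_i\in\mathbb R^d$. We write $\mathbb E$ for the sample average and $\|\cdot\|$ for the Euclidean or Frobenius norm. For $W\in\mathbb R^{K\times d}$, put
$$
z=Wh,\qquad p=\operatorname{softmax}(z),\qquad P=\operatorname{Diag}(p)-pp^\top .
$$
Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$. The centered classifier is $W_c=\Pi W$ and the mean row is $\bar w=W^\top\mathbf 1/K$. Define
$$
L=-\mathbb E\log p_y,\qquad s=\mathbb E\big[\|h\|^2(1-\|p\|^2)\big],\qquad m_2=\mathbb E\|h\|^2 .
$$
The exact contraction, quotient proxy, and raw proxy satisfy (Opazo, 2026, Proposition 1)
$$
\kappa_{\rm exact}=\mathbb E\big[\|h\|^2\operatorname{Tr}(W^\top PW)\big]\ \le\ B_{\rm quot}=\|W_c\|^2s\ \le\ B_{\rm raw}=\|W\|^2s .
$$
For $K=2$ with row difference $u=w_1-w_2$, the first two both equal $\|u\|^2\,\mathbb E[\|h\|^2p_1p_2]$.

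With coefficient $\alpha>0$, weight decay $\lambda\ge0$, cap $R\in(0,\infty]$, and step size $\eta>0$ satisfying $\eta\lambda<1$, the intervention is
$$
J=L-\alpha B_{\rm raw}+\tfrac\lambda2\|W\|^2,\qquad W_{t+1}=\operatorname{cap}_R\big(W_t-\eta\nabla_WJ\big). \tag{1}
$$
Here $\operatorname{cap}_R$ is projection onto the ball of radius $R$. A *run* is any sequence of classifiers and features obeying (1). The features may change arbitrarily between steps, so the earlier layers and their optimizer are unrestricted. A run *converges* if $W_t$ converges and each training feature converges to a nonzero vector.

### 2.2 Visible and slack directions

**A decomposition.** Let $\mathcal Z=\{Z:\Pi Zh_i=0\text{ for all }i\}$. Its orthogonal complement $\mathcal V$ consists of the centered matrices whose rows lie in the span of the features. Write $W=U+Z$, with *visible part* $U\in\mathcal V$ and *slack part* $Z\in\mathcal Z$. Both $L$ and $s$ depend only on $U$, so their gradients lie in $\mathcal V$. If the features span $\mathbb R^d$, then $U=W_c$ and $Z=\mathbf 1\bar w^\top$.

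**A confidence penalty.** Define $\Phi_\beta=L-\beta s$. Up to a constant, this is cross-entropy plus $\beta\,\mathbb E[\|h\|^2\|p-\mathbf 1/K\|^2]$. Its gradient is
$$
\nabla\Phi_\beta=\mathbb E[gh^\top],\qquad g=p-e_y+2\beta\|h\|^2Pp. \tag{2}
$$

**A least-squares classifier.** Put
$$
C=\mathbb E[\Pi e_yh^\top],\qquad M=\mathbb E[\|h\|^2hh^\top],\qquad W_{\rm LS}=CM^+ .
$$
For unit-norm features, $W_{\rm LS}$ is the ordinary least-squares fit to centered one-hot labels.

### 2.3 Relation to prior work

The gauge dependence, the quotient proxy, and the multiplicative growth of the mean row are due to Opazo (2026). Han et al. (2025) note that their regularizer requires predictive uncertainty and so conflicts with cross-entropy. Confidence penalties are an established regularizer (Pereyra et al., 2017).

The closest result to our least-squares limit is that of Beck et al. (2026). They derive Fisher's discriminant from convex logit penalties, for Gaussian data or a quadratic per-example loss. Our penalty is bounded and nonconvex, and the main task is to exclude distant stationary points on arbitrary data. We use Hoffman's (1952) error bound, in the spirit of the weight-independent least-squares bounds of Stewart (1989) and Todd (1990).

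Flat models that fail to generalize are known (Wen et al., 2023), as is the failure of least-squares classifiers at the interpolation threshold (Opper et al., 1990). We show that an objective designed to produce sharpness selects such models.

## 3 One slack direction, one confidence penalty

The mean row can stop growing only when the reward for norm is cancelled by the cap or by weight decay. That cancellation also applies to the centered classifier.

**Proposition 1 (Slack condition).** *The limit of every convergent run with $\bar w_0\ne0$ satisfies*
$$
\nabla\Phi_\beta(W)=-\mu W\quad\text{for some }\mu\ge0, \tag{3}
$$
*with $\beta=\alpha\|W\|^2$. If $\lambda=0$, then also $\|W\|=R$. For frozen features, the same conclusions hold at some limit point whenever $R<\infty$, $Z_0\neq0$, and $W_{t+1}-W_t\to0$.*

*Proof.* Let $\beta_t=\alpha\|W_t\|^2$, and let $\theta_t\in(0,1]$ be the factor applied by the cap. The product rule turns (1) into
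$$
W_{t+1}=\omega_tW_t-\eta\theta_t\nabla\Phi_{\beta_t}(W_t),\qquad \omega_t=\theta_t(1-\eta\lambda+2\eta\alpha s_t)>0. \tag{4}
$$
Hence $\bar w_{t+1}=\omega_t\bar w_t$, and for frozen features $Z_{t+1}=\omega_tZ_t$. The relevant sequence is bounded and never zero, so $\liminf\omega_t\le1$.

Pass to a subsequence on which $\omega_t\to\omega\le1$, $\theta_t\to\theta$, and $W_t,W_{t+1}\to W$. The uncapped updates are bounded, so $\theta>0$. Equation (4) gives (3) with $\mu=(1-\omega)/(\eta\theta)$. If $\lambda=0$, then $s>0$ forces $\theta<1$. The cap is then eventually active along the subsequence, so $\|W\|=R$. ∎

The sign of $\mu$ is the essential point. A run that starts exactly centered stays centered and optimizes the quotient objective. Nothing then requires $\omega\le1$.

**A published value is consistent with this reduction.** With unit-norm features and cap $50$, the ten-class proxy is at most $2500\,(0.9-\mathbb E\|p-\mathbf 1/10\|^2)$. Han et al. report $2209.94$ on CIFAR-10 just before removing the regularizer, against a ceiling of $2250$. Read this way, the probabilities entering their proxy have mean squared distance below $0.017$ from uniform. One-hot predictions would give $0.9$.

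The next two inequalities show that the penalty dominates cross-entropy across every logit gap that is not already small.

**Proposition 2 (Restoring force).** *Suppose $\|h\|\ge r>0$ and $\tau=K^2/(\beta r^2)\le1$. Let $g$ be as in (2) and put $\Delta_k=\max_jz_j-z_k$.*

*(i) If a nonempty proper set $S$ of classes has $z_j-z_k>\tau$ for all $j\in S$ and $k\notin S$, then $\sum_{j\in S}g_j>0$.*

*(ii) For every $z$ and $y$,*
$$
z^\top g\ \ge\ \Delta_y+\frac1{2\tau}\sum_kp_k\frac{\Delta_k^2}{1+\Delta_k}-\frac\tau2 .
$$

*Proof.* Let $p_*=\max_jp_j\ge1/K$. We have $p_k=p_*e^{-\Delta_k}$, $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, and $2/\tau\ge1+1/\tau$. Therefore
$$
f_k:=2\beta\|h\|^2p_*(p_*-p_k)-1\ \ge\ \frac{\Delta_k/\tau-1}{1+\Delta_k}. \tag{5}
$$

For (i), use
$$
\sum_{j\in S}(p-e_y)_j\ge-\sum_{k\notin S}p_k,\qquad \sum_{j\in S}(Pp)_j=\sum_{j\in S,\,k\notin S}p_jp_k(p_j-p_k).
$$
Every term of the last sum is nonnegative. Keeping only one most probable class $j$ gives $\sum_{j\in S}g_j\ge\sum_{k\notin S}p_kf_k$, which is positive by (5).

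For (ii), use
$$
z^\top(p-e_y)=\Delta_y-\sum_kp_k\Delta_k,\qquad z^\top Pp=\sum_{j<k}p_jp_k(p_j-p_k)(z_j-z_k).
$$
The terms of the last sum are again nonnegative. Keeping the pairs that contain one fixed most probable class gives $z^\top g\ge\Delta_y+\sum_kp_k\Delta_kf_k$. Apply (5) and $x^2/\tau-x\ge x^2/(2\tau)-\tau/2$. ∎

## 4 From confidence penalties to flat classifiers

The penalty saturates at large logits, so an expansion around zero does not control its stationary points. In particular, a separable sample has directions in which both gradients tend to zero. The following result covers these samples too.

**Proposition 3 (A unique endpoint on every dataset).** *For every sample there is a $\beta_0$ such that the following holds for $\beta\ge\beta_0$. The function $\Phi_\beta$ has exactly one stationary point $U_\beta$ in $\mathcal V$. It is the unique minimizer on $\mathcal V$, has norm below $1$, and satisfies*
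$$
U_\beta=\frac{K^2}{2\beta}W_{\rm LS}+O(\beta^{-2}). \tag{6}
$$
*Every solution $W$ of (3) with $\|W\|\ge1$ has visible part $U_\beta$.*

*Proof.* Let $r=\min_i\|h_i\|$ and assume $\tau=K^2/(\beta r^2)\le1$. Let $W=U+Z$ solve (3). Projecting onto $\mathcal V$ and $\mathcal Z$ gives $\nabla\Phi_\beta(U)=-\mu U$ and $\mu Z=0$. We first prove
$$
\|U\|\le\chi\tau, \tag{7}
$$
where $\chi$ depends only on $K$ and the features.

For each $i$, choose a permutation $\pi_i$ that sorts the entries of $Uh_i$ in decreasing order. For $1\le k<K$, define the linear functional
$$
\delta_{ik}(X)=(Xh_i)_{\pi_i(k)}-(Xh_i)_{\pi_i(k+1)} .
$$
Consider the cone that keeps these orders and closes the small gaps:
$$
\mathcal C=\{X\in\mathcal V:\ \delta_{ik}(X)\ge0\text{ for all }i,k,\ \text{ and }\delta_{ik}(X)=0\text{ whenever }\delta_{ik}(U)\le\tau\}.
$$
Hoffman's (1952) theorem states that the distance to the solution set of a feasible finite linear system is at most a constant times the largest constraint violation. The constant depends only on the coefficient matrix. Only finitely many systems arise here as $U$ and $\tau$ vary, so let $\chi$ be the largest of their constants. Since $U$ violates each constraint by at most $\tau$, its projection $D$ onto $\mathcal C$ satisfies $\|U-D\|\le\chi\tau$. Projection onto a convex cone also gives $\langle U,D\rangle=\|D\|^2$.

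For example $i$, let $G_{ik}$ be the sum of the entries of $g$ indexed by $\pi_i(1),\dots,\pi_i(k)$. Since $\mathbf 1^\top g=0$, summation by parts yields
$$
0\ \ge\ -\mu\|D\|^2=\langle\nabla\Phi_\beta(U),D\rangle=\frac1n\sum_{i,k}G_{ik}\,\delta_{ik}(D).
$$
If $\delta_{ik}(U)\le\tau$, then $\delta_{ik}(D)=0$. Otherwise $G_{ik}>0$ by Proposition 2(i), while $\delta_{ik}(D)\ge0$. Thus every $\delta_{ik}(D)$ vanishes, and $D\in\mathcal V\cap\mathcal Z=\{0\}$. This proves (7).

Next, $Pp=K^{-2}\Pi z+O(\|z\|^2)$ near zero. On $\mathcal V$ this gives
$$
\nabla\Phi_\beta(U)=-C+\frac{2\beta}{K^2}UM+O\big(\|U\|+\beta\|U\|^2\big). \tag{8}
$$
The Hessian of $-s$ at zero is $X\mapsto2K^{-2}XM$, which is positive definite on $\mathcal V$. Hence $-s$ is strictly convex on a ball in $\mathcal V$ of some radius $\rho\in(0,1)$. Since $L$ is convex, so is every $\Phi_\beta$ with $\beta>0$, strictly, on that ball. Choose $\beta_0$ so that $\tau\le1$ and $\chi\tau<\rho$ for $\beta\ge\beta_0$. By (7), there is at most one stationary point in $\mathcal V$.

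A minimizer of $\Phi_\beta$ over any closed ball in $\mathcal V$ about zero of radius at least $1$ satisfies (3). By (7) it is interior, hence stationary. This proves existence and unique global minimality. Substituting $\|U_\beta\|=O(1/\beta)$ into (8) proves (6).

Finally, if $\|W\|\ge1$, then (7) forces $Z\ne0$. Thus $\mu=0$ and $U=U_\beta$. ∎

**Corollary 1 (Inverse-square law).** *Consider a convergent run with $\bar w_0\ne0$ whose limiting features span $\mathbb R^d$. Suppose its limit has $\|W\|\ge1$ and $\beta=\alpha\|W\|^2\ge\beta_0$. Then $W_c=U_\beta$ and*
$$
\kappa_{\rm exact}=\frac{\Lambda+O(\beta^{-1})}{(\alpha B_{\rm raw})^2},\qquad \Lambda=\frac{K(K-1)^2}{4}\,m_2^3\,\|W_{\rm LS}\|^2. \tag{9}
$$
*The threshold and the implied constant depend only on $K$, the limiting features, and the labels. The condition on $\beta$ holds whenever $\alpha B_{\rm raw}\ge m_2\beta_0$.*

*Proof.* Propositions 1 and 3 give $W_c=U_\beta$. The centered logits are $O(1/\beta)$, so $P=\Pi/K+O(1/\beta)$ and $s=(1-1/K)m_2+O(\beta^{-2})$. By (6),
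$$
\kappa_{\rm exact}=\frac{K^3m_2\|W_{\rm LS}\|^2}{4\beta^2}+O(\beta^{-3}).
$$
Multiply by $(\alpha B_{\rm raw})^2=(\beta s)^2$. The last assertion follows from $s\le m_2$. ∎

**A uniform bound for learned features.** Learned features may become ill-conditioned as $\beta$ grows, which changes the constants in (9). To obtain a uniform statement, let $H=\mathbb E[P\otimes hh^\top]$ be the last-layer Hessian and define
$$
\kappa_{\rm FR}=\langle W,HW\rangle=\mathbb E[z^\top Pz]\le\kappa_{\rm exact}.
$$
This is the squared Fisher–Rao norm of the last layer (Liang et al., 2019). It depends only on the predicted probabilities.

**Proposition 4 (An architecture-independent law).** *Let $W$ satisfy (3), let every feature have norm at least $r$, and suppose $\tau=K^2/(\beta r^2)\le1$. Then*
$$
\mathbb E\Delta_y\le\frac\tau2,\qquad \kappa_{\rm FR}\le8\tau^2\log\frac K\tau. \tag{10}
$$
*The order $\beta^{-2}\log\beta$ is attained with two classes and three unit-norm features.*

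*Proof.* Equation (3) gives $\mathbb E[z^\top g]=-\mu\|W\|^2\le0$. Proposition 2(ii) yields the first bound, together with
$$
\mathbb E\sum_kp_k\frac{\Delta_k^2}{1+\Delta_k}\le\tau^2 .
$$
Let $T=4\log(K/\tau)>2$. If $\Delta_k>T$, then $p_k\Delta_k^2\le T^2e^{-T}\le Te^{-T/2}=T\tau^2/K^2$. Since $z^\top Pz$ is the variance of the logits under $p$,
$$
\kappa_{\rm FR}\le\mathbb E\sum_kp_k\Delta_k^2\le(1+T)\tau^2+T\tau^2/K\le2T\tau^2 .
$$

For sharpness, let $\sigma$ be the logistic function. With two classes and unit features, an example of margin $x$ contributes a loss $\varphi(x)$ to $\Phi_\beta$, where
$$
\varphi'(x)=\sigma(-x)\big[2\beta\sigma(x)\tanh(x/2)-1\big]. \tag{11}
$$
Put $\psi(x)=x\varphi'(x)$. As $\beta\to\infty$,
$$
\psi(1/\beta)\sim-\frac1{4\beta},\qquad \psi(2\log\beta)\sim\frac{4\log\beta}{\beta},\qquad \psi(3\log\beta)\sim\frac{6\log\beta}{\beta^2}.
$$
Hence $\psi(t)+2\psi(1/\beta)=0$ for some $t\in[2\log\beta,3\log\beta]$.

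Set $\epsilon=1/(\beta t)$ and give the first label to the features $(1,0)$ and $(\epsilon,\pm\sqrt{1-\epsilon^2})$. The classifier with row difference $(t,0)$ is stationary. Indeed, its first gradient coordinate is proportional to $\psi(t)+2\psi(1/\beta)$, and its second vanishes by symmetry. Moreover,
$$
\kappa_{\rm FR}\ge\frac{t^2\sigma(t)\sigma(-t)}3\ge\frac{t\,\psi(t)}{6\beta}\ge\Big(\frac16-o(1)\Big)\frac{\log\beta}{\beta^2}.
$$
Adding a mean row to reach a cap $R>t$ makes it a fixed point of (1) with $\alpha=\beta/R^2$ and $\lambda=0$. ∎

For unit-norm features, $\beta\ge\alpha B_{\rm raw}$, so (10) is an inverse-square bound in the proxy up to the logarithm. It also constrains the exact contraction in three ways.

1. Let $\gamma$ be the minimum of $\mathbb E\Delta_y$ over centered classifiers of norm one. It is positive exactly when none of them weakly separates the sample. In that case homogeneity gives $\|W_c\|\le\tau/(2\gamma)$, and so $\kappa_{\rm exact}\le m_2\tau^2/(4\gamma^2)$.

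2. Let $\lambda_H$ be the least eigenvalue of $H$ on centered classifiers. Since $\operatorname{Tr}H=s$, we have $\kappa_{\rm exact}\le B_{\rm quot}\le(\operatorname{Tr}H/\lambda_H)\,\kappa_{\rm FR}$ when $\lambda_H>0$. Merely keeping $\kappa_{\rm exact}$ bounded away from zero therefore requires $\operatorname{Tr}H/\lambda_H$ to grow at least like $\beta^2/\log\beta$.

3. For $K=2$, $\kappa_{\rm FR}$ is the infimum of $\kappa_{\rm exact}$ over the function-preserving changes $(W,h)\mapsto(WA^{-1},Ah)$. To approach it, let $A$ fix $w_1-w_2$ and shrink its orthogonal complement. Any binary sharpness in excess of (10) is thus due to the choice of feature coordinates.

## 5 From limit points to training trajectories

We now freeze the features and prove convergence instead of assuming it.

**Proposition 5 (Global convergence).** *Let $\lambda=0$, $1\le R<\infty$, and $\beta=\alpha R^2\ge\beta_0$. Let $\eta<2/\ell$, where $\ell$ is a Lipschitz constant of $\nabla J$ on the ball of radius $R$. From every $W_0$ in this ball with slack part $Z_0\ne0$,*
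$$
W_t\longrightarrow U_\beta+\sqrt{R^2-\|U_\beta\|^2}\,\frac{Z_0}{\|Z_0\|}. \tag{12}
$$
*The limit is a global minimizer of $J$ on the ball.*

*Proof.* On the ball,
$$
J(W)=\Phi_\beta(U)+\alpha\big(R^2-\|W\|^2\big)s(U).
$$
Since $s>0$, Proposition 3 shows that the minimizers are exactly the points of norm $R$ with visible part $U_\beta$.

The projection inequality gives $\langle\nabla J(W_t),W_{t+1}-W_t\rangle\le-\|W_{t+1}-W_t\|^2/\eta$. Hence
$$
J(W_{t+1})\le J(W_t)-\Big(\frac1\eta-\frac\ell2\Big)\|W_{t+1}-W_t\|^2. \tag{13}
$$
As $J$ is bounded below on the ball, $W_{t+1}-W_t\to0$. By Propositions 1 and 3, some limit point has norm $R$ and visible part $U_\beta$, and is therefore a minimizer. Monotonicity of $J(W_t)$ makes every limit point a minimizer. By (4), $Z_t$ is always a positive multiple of $Z_0$, which leaves only the point in (12). ∎

For spanning features and fixed $\alpha$, the limit has $B_{\rm raw}=\Theta(R^2)$ and $\kappa_{\rm exact}=O(R^{-4})$. For arbitrary features, (12) and $P\to\Pi/K$ give
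$$
\frac{\kappa_{\rm exact}}{B_{\rm raw}}\longrightarrow\frac{\|\Pi Z_0\|^2}{(K-1)\|Z_0\|^2}\qquad(\beta\to\infty).
$$
Thus the intervention can sharpen a model whose features do not span. It does so by amplifying initial weights that are orthogonal to every training feature.

### 5.1 Arbitrarily small shifts reverse the intervention

The paired one-step tests of Opazo (2026) use amplified gauge shifts. Over a full trajectory, any nonzero shift can suffice.

**Corollary 2 (Discontinuity at the centered gauge).** *Fix spanning features with $d\ge2$, fix $\alpha>0$, and use the dynamics of Proposition 5. There is a $c>0$ such that, for every large $R$, some centered $W_0$ of norm $R/2$ has the following properties.*

*(i) The run from $W_0$ has $B_{\rm quot}\ge cR^2$ at every step. For $K=2$, this says $\kappa_{\rm exact}\ge cR^2$.*

*(ii) The run from any $W_0+\mathbf 1v^\top$ in the ball with $v\ne0$ ends with $\kappa_{\rm exact}\le B_{\rm quot}=O(R^{-4})$.*

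*Proof.* Choose $W_0$ with $W_0h_1=0$. Then $s(W_0)\ge\|h_1\|^2/(2n)$ and $L(W_0)=O(R)$. Its run stays centered, so (13) and $L\ge0$ give
$$
\alpha B_{\rm quot}(W_t)\ge-J(W_t)\ge-J(W_0)\ge\frac{\alpha\|h_1\|^2R^2}{8n}-O(R).
$$
Part (ii) follows from (6) and (12). ∎

### 5.2 Where the gauge runaway ends

Opazo observed a runaway of the mean row when the cap constrains only $U=W_c$. For $\lambda=0$, the corresponding projected gradient flow is
$$
\dot{\bar w}=2\alpha s\bar w,\qquad \dot U=-\nabla\Phi_{\beta(t)}(U)+(2\alpha s-\nu)U,\qquad \beta(t)=\alpha\|W(t)\|^2. \tag{14}
$$
Here $\|U\|\le R$, and the multiplier $\nu(t)\ge0$ vanishes when $\|U\|<R$. In this setting no threshold on the regularizer is needed.

**Proposition 6 (Runaway flattens at every strength).** *Fix spanning features, any $\alpha>0$, and any finite $R$. Every locally absolutely continuous solution of (14) on $[0,\infty)$ with $\bar w(0)\ne0$ satisfies*
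$$
\beta(t)W_c\to\frac{K^2}2W_{\rm LS},\qquad \frac{\log B_{\rm raw}}t\to4\alpha m_2\Big(1-\frac1K\Big),\qquad (\alpha B_{\rm raw})^2\kappa_{\rm exact}\to\Lambda .
$$

*Proof.* Put $q=\alpha K\|\bar w\|^2$. Then $\dot q=4\alpha sq$ and $0\le\beta-q\le\alpha R^2$. Since $s$ has a positive minimum on $\|U\|\le R$, we get $q\to\infty$.

On this ball, the $p_k$ are bounded below and the $\Delta_k$ are bounded above. Spanning implies that $\mathbb E\sum_k\Delta_k^2$ is at least a positive multiple of $\|U\|^2$. Proposition 2(ii) therefore gives constants $c,c'>0$ such that, for almost all large $t$,
$$
\frac12\frac{d}{dt}\|U\|^2\le-(c\beta-2\alpha m_2)\|U\|^2+\frac{c'}\beta .
$$
Hence $U\to0$, and eventually $\nu=0$.

Let $X=qU-\frac{K^2}2W_{\rm LS}$. Using (8), $W_{\rm LS}M=C$, and $U\to0$, we obtain
$$
\dot X=q\big[-\nabla\Phi_\beta(U)+6\alpha sU\big]=q\Big[-\frac2{K^2}XM+o(1)\big(1+\|X\|\big)\Big].
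$$
Since $M$ is positive definite and $q\to\infty$, it follows that $X\to0$. This is the first limit. The other two follow from $s\to(1-1/K)m_2$, $P\to\Pi/K$, and $\alpha B_{\rm raw}=\beta s$. ∎

### 5.3 Suppression and recovery with flatness reversed

Take two classes labeled $y=\pm1$ and the unit-norm features
$$
h=yx,\qquad x=\big(a,\sqrt{1-a^2}\,\xi\big)\in\mathbb R^d .
$$
Here $y$ is uniform, $a$ is uniform on $\{0.8,0.9\}$, and $\xi$ is uniform on the unit sphere of $\mathbb R^{d-1}$, all independently. The first coordinate of $h$ determines the label with margin $0.8$. Draw $n=d$ training examples.

**Proposition 7 (The suppressed model is the flatter one).** *Fix $\alpha,\epsilon>0$. With probability tending to one as $d\to\infty$, the following holds for all sufficiently large $R$, depending on the sample, and sufficiently small step sizes. Run (1) with $\lambda=0$ from any point in the ball with $\bar w_0\ne0$. From its limit, remove the regularizer and continue with weight decay $\lambda=1$. The two limits satisfy:*

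| | Training accuracy | Test accuracy | $B_{\rm raw}$ | $\kappa_{\rm exact}$ |
|---|---|---|---|---|
| Regularized | $1$ | $\le\frac12+\epsilon$ | $\ge1/\epsilon$ | $\le\epsilon$ |
| After removal | $1$ | $1$ | $\le0.25$ | $\ge0.03$ |

*Proof.* For $d\ge3$, each hyperplane through zero has probability zero under the law of $x$. The training features therefore form a basis almost surely. Proposition 5 and Corollary 1 give the last two entries of the first row.

For $\beta>1/2$, the derivative (11) has a positive zero. The centered classifier whose training margins all equal that zero is stationary, so it is $U_\beta$. Its row difference is a positive multiple of the vector $u=(u_1,v)$ that solves $u^\top x_i=1$ for all $i$. In particular, its training accuracy is one.

Let $\Xi$ have rows $\xi_i^\top$. Then
$$
\Xi v=b,\qquad b_i=\frac{1-a_iu_1}{\sqrt{1-a_i^2}} .
$$
The vector $b$ lies in the space $\mathcal S$, of dimension at most two, of vectors whose $i$th entry depends only on $a_i$. The probabilistic estimates below hold with probability tending to one. Each value of $a$ occurs at least $d/3$ times, and the two numerators differ by $|u_1|/10$. Thus $b\ne0$ and
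$$
\|b\|\ge\sqrt{d/3}\;|u_1|/20. \tag{15}
$$

Realize $\Xi$ by normalizing the rows of a $d\times(d-1)$ matrix $G$ with independent $N(0,1/d)$ entries. The row norms of $G$ tend to one uniformly in probability, and $\|G\|_{\rm op}\le3$. Hence $\|\Xi-G\|_{\rm op}\to0$ in probability. The empirical distribution of the singular values of $G$ converges to the density $\pi^{-1}\sqrt{4-t^2}$ on $[0,2]$ (Marchenko and Pastur, 1967).

Fix $\delta\in(0,1/2)$. This density gives mass at least $2\sqrt3\,\delta/\pi>\delta$ to $[0,2\delta]$. If $Q$ projects onto the $\lfloor\delta d\rfloor$ lowest eigenvectors of $GG^\top$, it follows that $\|Q\Xi\|_{\rm op}\le3\delta$.

The range of $Q$ is uniformly distributed and independent of $\mathcal S$. For a unit vector $e$ independent of $Q$, we have $\|Qe\|^2\to\delta$ in probability. Polarization on an orthonormal basis of $\mathcal S$ gives $\|Qb'\|^2\ge\delta\|b'\|^2/2$ simultaneously for all $b'\in\mathcal S$. Therefore
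$$
\sqrt{\delta/2}\,\|b\|\le\|Q\Xi v\|\le3\delta\|v\| .
$$
Since $\delta$ is arbitrary, (15) implies $\sqrt d\,|u_1|/\|v\|\to0$ in probability. A test margin is $au_1+\sqrt{1-a^2}\,v^\top\xi$. Given the sample, the law of $\sqrt d\,v^\top\xi/\|v\|$ does not depend on $v$ and tends to $N(0,1)$. The test accuracy thus tends to $1/2$ in probability.

After removal, the objective is strongly convex. Its unconstrained minimizer is centered, and its row difference $u'$ satisfies
$$
u'=2\,\mathbb E\big[\sigma(-u'^\top x)\,x\big].
$$
Any two points in the support of $x$ have inner product at least $0.64-0.36>0$. Every training and test margin of $u'$ is therefore positive. This gives $\|u'\|\le1$, and in turn $u'_1\ge1.6\,\sigma(-1)>0.43$. The minimizer lies inside the cap, so projected gradient descent converges to it. There,
$$
B_{\rm raw}=\kappa_{\rm exact}=\|u'\|^2\,\mathbb E\big[\sigma(u'^\top x)\sigma(-u'^\top x)\big].
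$$
This value lies between $0.43^2\sigma(1)\sigma(-1)>0.03$ and $1/4$. ∎

An observer of the proxy would see a sharp model that memorizes, followed by a flat model that generalizes. The exact contraction orders the two models the other way, and the suppression comes from least-squares interpolation. This is compatible with flatness bounds on the *loss* gap, because the regularized model has training and test cross-entropy near $\log2$.

## 6 Limitations and conclusion

We analyze full-batch gradient steps on the last layer, without momentum, adaptive scaling, or a temperature in the proxy. For learned features, convergence is assumed, and the uniform bound concerns $\kappa_{\rm FR}$. The exact contraction can remain large if the last-layer Hessian degenerates. The threshold $\beta_0$ can be large, and Proposition 6 concerns gradient flow only. The published CIFAR-10 setting has $\alpha R^2=25$, below the value $K^2=100$ required by Proposition 4. We therefore make no claim about the exact contraction of those checkpoints, nor do we settle whether flatness is necessary for generalization.

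Under our hypotheses, the gauge dependence of the proxy changes the direction of the intervention. The mean row takes up the rewarded norm, the predictor contracts toward a least-squares fit, and the exact contraction falls as the inverse square of its upper bound. An experiment that uses this regularizer to induce sharpness needs to measure the exact contraction to confirm that it has done so.
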